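# Approximation Schemes for the One-Step Bayes-Optimal Batch in Parallel Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $q$ points that jointly maximize the multi-points expected improvement ($q$-EI), the problem that defines the one-step Bayes-optimal policy for parallel global optimization. The gradient method of Wang, Clark, Liu and Frazier (2016) finds stationary points of this objective, and greedy selection obtains a fraction $1-1/e$ of its maximum. We show that a fraction $1-\varepsilon$ can be obtained for every $\varepsilon>0$, by repeatedly re-optimizing a few points of the batch. In any fixed dimension, and for arbitrary data, this takes quasi-polynomial time and incurs an inverse-polynomial additive error. The result holds for every half-integer Matérn kernel and for the squared exponential kernel with regularized regression. When the kernel has a nugget, we obtain a polynomial-time approximation scheme in every dimension. Exact maximization is NP-hard already in the plane. The proofs combine an approximate concavity property of the $q$-EI with a screening theorem for Matérn posteriors that is uniform over all designs.

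## 1 Introduction

Parallel Bayesian optimization minimizes an expensive function by evaluating it $q$ points at a time. Ginsbourger et al. (2008) proposed choosing the batch that maximizes the expected improvement of its best point, called the $q$-EI. If one batch remains and the solution must be an evaluated point, this choice is Bayes-optimal.

Wang et al. (2016) call the computation of this batch the inner optimization problem, and set out to solve it efficiently. They construct an unbiased gradient estimator and prove that stochastic gradient ascent converges to stationary points. To reach the global maximum they rely on restarts, and they note that the number of restarts needed is unknown. Wilson et al. (2018) observed that the $q$-EI is submodular, so that greedy selection achieves a fraction $1-1/e$ of the maximum. To our knowledge, no published method comes arbitrarily close to the maximum for a standard kernel in time subexponential in $q$.

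Submodularity alone cannot give more than $1-1/e$ (Feige, 1998), and two difficulties stand in the way of using geometry. First, the $q$-EI does not add over distant regions, since even independent values compete for the same maximum. Second, the posterior can be far less local than the prior. For example, data on a line say little about the derivative normal to it, so points near the line remain strongly correlated across any number of observations.

**Contributions.** We give approximation schemes for the inner problem. The algorithm fixes a small fraction of the batch greedily, and improves the rest by exchanging at most $b$ points at a time.

Our main result, Theorem 1, shows that a polylogarithmic $b$ yields a fraction $1-\varepsilon$ of the maximum in any fixed dimension, up to a small additive error. It covers the Matérn kernels of smoothness $1/2,3/2,5/2,\dots$ and the regularized squared exponential model used by Wang et al. It makes no assumption on the prior mean, the length scales, or the positions and values of the data. For Matérn kernels, $b$ does not even depend on the number of observations.

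Theorem 2 removes the restrictions on kernel and dimension when a fixed share of each candidate's variance is independent noise. Exchanges of one point then suffice for large $q$, and we obtain a polynomial-time scheme.

These results classify the complexity of the inner problem. Their exponents are large, and we make no claim about practical running times.

**Related Work.** Chevalier and Ginsbourger (2013) and Marmin et al. (2015) give formulas for the $q$-EI and its gradient, without global guarantees for its maximization. Recent methods avoid the joint maximization because of its cost (Sugiura et al., 2026; Bloor et al., 2026). For *independent* random variables, choosing $q$ of them to maximize the expected maximum has polynomial-time approximation schemes (Mehta et al., 2020; Segev and Singla, 2021). We borrow from Mehta et al. the idea of spending a small part of the budget greedily, so that only rare events remain.

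Local search gives approximation schemes for geometric clustering and coverage (Cohen-Addad et al., 2016; Friggstad et al., 2016; Chaplick et al., 2018). We use the balanced exchanges of those papers and the randomly shifted dissection of Arora (1998). In those problems separated regions contribute additively, whereas ours interact.

The screening effect in kriging is studied by Stein (2002), and by Schäfer et al. (2021) for homogeneously spread points. Our Lemma 5 allows any design. Its proof tracks which Taylor polynomials the data permit at each scale, an idea from Sobolev extension theory (Fefferman et al., 2014), and uses the hole-filling argument of Widman (1971). For the squared exponential kernel we use the method of Combes and Thomas (1973).

**Outline.** Section 2 defines the problem and Section 3 presents the algorithm. Section 4 states the guarantees, and Section 5 concludes. Proofs are in the Appendix.

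## 2 Problem formulation and background

### 2.1 Gaussian process priors

Let $f\sim\mathcal{GP}(\mu,k)$ on $\mathbb R^d$, with prior variance $\sigma_0^2$. We have observed $f$ at $x^{(1)},\dots,x^{(n)}$. The posterior is computed with $\tau^2\ge0$ added to the diagonal of the data covariance matrix. Exact interpolation is the case $\tau=0$, and Wang et al. use $\tau^2=10^{-4}$.

After a linear change of coordinates that absorbs the length scales, the *Matérn* kernel of smoothness $\nu$ has spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$. The *squared exponential* kernel is $\sigma_0^2e^{-|x-y|^2/2}$.

### 2.2 Multi-points expected improvement

Let $f^*$ be the incumbent value, which may be any real number, and put $g=f^*-f$. All probabilities refer to the posterior, under which $g(x)$ has mean $\bar g(x)$ and standard deviation $\sigma(x)\le\sigma_0$. For a finite set $A$, define
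$$M(A)=\max\Big(0,\max_{x\in A}g(x)\Big),\qquad F(A)=\mathbb E\,M(A).$$
Then $F$ is the $q$-EI. It is monotone and submodular. Given a set $\mathbb A$ of $K\ge q$ candidates, the inner problem is to attain
$$\mathrm{OPT}=\max\{F(A):A\subset\mathbb A,\ |A|=q\}.$$
We write $\Delta$ for the ratio of the largest to the smallest distance between candidates. Corollary 1 treats continuous domains.

## 3 Algorithm

### 3.1 Estimating the $q$-EI

We use an importance sampler in the style of Karp and Luby (1983). Let $\mathrm{EI}(x)=F(\{x\})$ and $\mathrm{EI}^*=\max_{\mathbb A}\mathrm{EI}$, which we assume is positive. To estimate $F(A)$, draw $x\in A$ with probability proportional to $\mathrm{EI}(x)$. Then draw $g$ from the posterior reweighted by $g(x)^+$, and return
$$\frac{M(A)}{\sum_{y\in A}g(y)^+}\sum_{y\in A}\mathrm{EI}(y).$$
The sampling density relative to the posterior is $\sum_y g(y)^+/\sum_y\mathrm{EI}(y)$, so this estimator is unbiased. It lies in $[0,q\,\mathrm{EI}^*]$. By Hoeffding's inequality, the average of $O(q^4\delta^{-2}\log(2/\beta'))$ replicates is within
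$$\zeta=\delta\,\mathrm{EI}^*/q\le\delta\,\mathrm{OPT}/q$$
of $F(A)$ with probability at least $1-\beta'$. We denote this average by $\widehat F(A)$.

### 3.2 Optimization by exchanges

**Algorithm 1.** *Input: an accuracy $\delta\in(0,1/100]$ and an exchange size $b$.*

1. If $q\le b$, return the batch with the largest $\widehat F$.
2. Build a set $B$ of $\lceil\delta q\rceil$ points, each time adding the candidate that maximizes $\widehat F$.
3. Choose any $S\subset\mathbb A\setminus B$ with $|B\cup S|=q$.
4. While replacing at most $b$ points of $S$ by equally many unused candidates raises $\widehat F(B\cup S)$ by more than $3\zeta$, make such a replacement.
5. Return $B\cup S$.

Each replacement is an instance of the asynchronous problem of Wang et al., with the untouched points playing the role of pending evaluations.

Suppose all estimates are within $\zeta$. Then every replacement raises $F$ by more than $\zeta$, so there are at most $q^2/\delta$ of them. By a union bound, we can make all estimates this accurate with probability $1-\beta$ in total time
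$$K^{O(b)}\,\mathrm{poly}\big(n,d,1/\delta,\log(1/\beta)\big).\tag{1}$$
Here arithmetic operations, evaluations of $\mu$, $k$ and the normal distribution function $\Phi$, and one-dimensional random draws have unit cost.

## 4 Theoretical analysis

Throughout, $\varepsilon\in(0,1/2]$ and $\delta=\varepsilon/50$. The guarantees hold on the event that all estimates are within $\zeta$.

### 4.1 Standard kernels in fixed dimension

**Theorem 1.** *Let $\eta\in(0,1)$, and suppose that one of the following holds.*

*(a) The kernel is Matérn with $\nu\in\{1/2,3/2,5/2,\dots\}$, and $\tau\ge0$. Put $\Lambda=\log(4q\Delta/\eta)$.*

*(b) The kernel is squared exponential, and $\tau>0$. Put $\Lambda=\log\big(4q(n+1)(1+\sigma_0/\tau)/\eta\big)$.*

*There is a constant $C$, depending only on $d$ and $\nu$, such that if $b\ge(\Lambda/\varepsilon)^{C/\varepsilon^2}$, then Algorithm 1 returns a batch $A$ with*
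$$F(A)\ge(1-\varepsilon)\,\mathrm{OPT}-\eta\sigma_0 .$$

By (1), the running time is quasi-polynomial for fixed $\varepsilon$. Any $\eta\le\varepsilon\,\mathrm{EI}^*/\sigma_0$ gives the purely multiplicative guarantee $1-2\varepsilon$.

**Corollary 1.** *In either case of Theorem 1, let the domain be the cube $[0,W]^d$. Suppose $|\bar g(x)-\bar g(y)|\le L\sigma_0|x-y|^{1/2}$, where $W,L\ge1$. For fixed $\varepsilon$, $d$, $\nu$ and $\beta$, a batch with $q$-EI at least $(1-\varepsilon)\mathrm{OPT}-2\eta\sigma_0$ can be found in time $\mathrm{poly}(n)\exp(\mathrm{polylog}(qWL/\eta))$. In case (b), the polylogarithm also involves $n$ and $\sigma_0/\tau$.*

*Proof.* Conditioning reduces variances, so $\mathbb E|g(x)-g(y)|\le CL\sigma_0|x-y|^{1/2}$. Rounding a batch to a grid of spacing $c(\eta/qL)^2$ therefore changes $F$ by at most $\eta\sigma_0$. Apply Theorem 1 to this grid. ∎

### 4.2 Arbitrary kernels in arbitrary dimension

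**Theorem 2.** *Let $g$ be any Gaussian vector on $\mathbb A$ with positive variances. Suppose the correlation matrix of every set of at most $2q$ candidates has smallest eigenvalue at least $\kappa\in(0,1/2]$. There is an absolute constant $C$ such that if $q\ge q_*:=\varepsilon^{-C/\kappa^3}$, then Algorithm 1 with $b=1$ returns a batch $A$ with*
$$F(A)\ge(1-\varepsilon)\,\mathrm{OPT}.$$
*Using exhaustive search when $q<q_*$, we obtain a randomized polynomial-time approximation scheme for every fixed $\kappa$.*

The hypothesis holds if the kernel includes a nugget $\kappa\sigma_0^2\,1\{x=y\}$ and the candidates have not yet been evaluated. No decay of correlation is required.

### 4.3 Exact maximization

**Proposition 1.** *For each kernel in Theorem 1, finding an exact maximizer of the $q$-EI is NP-hard, even when $d=2$ and $n=0$.*

### 4.4 Idea of the proofs

Say that a set *covers* the level $u>0$ if $g$ exceeds $u$ somewhere on it. Then
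$$F(A)=\int_0^\infty P(A\text{ covers }u)\,du.$$
Suppose a batch splits into small cells that are conditionally independent and individually unlikely to cover $u$. The conditional probability that some cell covers $u$ is then close to $1-e^{-w}$, where $w$ is additive over cells. This is concave in $w$, so local optimality implies approximate global optimality.

Levels that a single cell is likely to cover need a different argument. We show that a small subset of the points covers almost all of them, and hence so does the greedy set $B$.

For Matérn kernels, the cells come from the screening lemma. It implies that, away from boundedly many scales for each point, a cell interacts with the rest of the domain essentially through boundedly many common factors.

## 5 Conclusions

The one-step Bayes-optimal batch can be approximated to any fixed accuracy without a search that is exponential in $q$. It suffices to re-optimize polylogarithmically many points at a time for the standard kernels in fixed dimension, and one point at a time for large batches under a nugget. We have not shown that the time in Theorem 1 can be made polynomial. Other values of $\nu$, and the squared exponential kernel with $\tau=0$, also remain open.

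## Appendix: proofs

### A.1 From local to global optimality

**Lemma 1.** *Let $\alpha_j,\beta_j\in[1-\delta,1]$ and $y_j=\beta_j/\alpha_j-1$. Put $a=\prod_j\alpha_j$ and $U=1-\min(a,\prod_j\beta_j)$. Then*
$$a\Big[1+\sum_jy_j-\prod_j(1+y_j)\Big]\le6\delta U.$$

*Proof.* We may assume $1+\sum y_j>0$. Since $|y_j|\le2\delta$, we have
$$\prod(1+y_j)\ge\exp\Big(\sum y_j-\sum y_j^2\Big)\ge1+\sum y_j-2\delta\sum|y_j|.$$
It remains to show that $a\sum|y_j|\le3U$. For the positive parts, $a\sum y_j^+\le\sum(1-\alpha_j)a/\alpha_j\le1-a\le U$. For the negative parts we have two bounds:
$$a\sum y_j^-\le a\Big(1+\sum y_j^+\Big)\le1,\qquad a\sum y_j^-\le\sum(1-\beta_j)\le-\log(1-U).$$
The smaller of the two is at most $2U$. ∎

For an integer $m\ge1$, put $p=\delta^3/(18m)$. An *$m$-splitting* of a finite set $V$ consists of a $\sigma$-field $\mathcal G$, a partition of $V$ into *cells* of at most $m$ points, a set $X\subset V$ with $|X|\le\delta^2q$, and a $\mathcal G$-measurable level $H$, such that:

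- the restrictions of $g$ to the cells are conditionally independent given $\mathcal G$;
- every cell $Q$ satisfies $P(\max_{Q\setminus X}g>H\mid\mathcal G)\le p|Q|$.

Its *error* is $\mathbb E(H-M(X))^+$.

**Lemma 2.** *Suppose $q>b$, $q\ge1/\delta$, and all estimates are within $\zeta'\ge\zeta$ of $F$. Suppose every $V\subset\mathbb A$ with $q\le|V|\le2q$ has an $m$-splitting with error at most $e$, where $m=1$ or $m\le\delta b/18$. Then the output of Algorithm 1 satisfies*
$$F(B\cup S)\ge(1-17\delta)\,\mathrm{OPT}-e-7q\zeta'.$$

*Proof.* By submodularity, an optimal batch has a subset $O$ of size $\lfloor(1-\delta)|S|\rfloor\ge(1-4\delta)q$ with $F(O)\ge(1-4\delta)\mathrm{OPT}$. Take a splitting of $V=B\cup S\cup O$.

*Balanced parts.* We merge the cells that meet $S\cup O$ into parts. Write $S_j$ and $O_j$ for the points of $S$ and $O$ in part $j$. We want $|O_j|\le|S_j|$ and $|S_j|+|O_j|\le18m/\delta$.

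If $m=1$, pair each point of $O\setminus S$ with its own point of $S\setminus O$, and leave the other points single.

Otherwise, give a cell $Q$ the weight $w_Q=|S\cap Q|+|O\cap Q|$, and let $r=|O|/(|S|+|O|)\le1/2-\delta/4$. The numbers $|O\cap Q|-rw_Q$ lie in $[-m,m]$ and sum to zero. We can therefore order the cells so that all partial sums lie in $[-m,m]$. Cut this order into runs of weight between $8m/\delta$ and $18m/\delta$. A run of weight $w$ contains at most $rw+2m\le w/2$ points of $O$, as required. If the total weight is below $8m/\delta$, use a single part.

There are at most $q$ parts. Let $S^j=(S\setminus S_j)\cup O_j$. The set $B\cup S^j$ is contained in a batch that is at most one exchange away from $B\cup S$. Since the algorithm has stopped,
$$F(B\cup S^j)-F(B\cup S)\le5\zeta'.\tag{2}$$

*The defect.* Let $I_u(A)$ be the indicator that $A$ covers $u$, and define
$$D_u=I_u(B\cup O)-I_u(B\cup S)-\sum_j\big[I_u(B\cup S^j)-I_u(B\cup S)\big].$$
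If $B$ covers $u$, then $D_u=0$. If $B\cup S$ does not cover $u$, then $D_u\le0$. If $S$ covers $u$, then at most one $S^j$ fails to do so, and $D_u\le1$. We bound $\int_0^\infty\mathbb E D_u\,du$ in three cases.

(i) *$X$ covers $u$ and $B$ does not.* This case contributes at most $F(B\cup X)-F(B)$. The marginal value of any point at $B$ is at most the gain of each greedy step plus $2\zeta'$, and hence at most $\mathrm{OPT}/(\delta q)+2\zeta'$. So the contribution is at most $\delta\,\mathrm{OPT}+2q\zeta'$.

(ii) *$B\cup X$ does not cover $u$, and $u<H$.* This case contributes at most $e$.

(iii) *$B\cup X$ does not cover $u$, and $u\ge H$.* Condition on $\mathcal G$, and let $\phi$ be the probability that $B\cup X$ does not cover $u$. If $\phi<\delta$, the contribution is at most $\delta\le2\delta(1-\phi)$.

If $\phi\ge\delta$, condition on this event as well. It is an intersection of events of single cells, so the parts remain independent. Only cells in a part can now cover $u$. Points of $B$ no longer cover it, but they count in the splitting bound $p|Q|$; to keep that bound in terms of $S\cup O$, we take the splitting's cells and level as constructed below, where it holds for each cell with $|Q|$ replaced by $|Q\cap(S\cup O)|$ (see the remark after this proof). Each part then covers $u$ with probability at most $(18m/\delta)p/\phi\le\delta$.

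Let $\alpha_j$ and $\beta_j$ be the probabilities that $S_j$ and $O_j$ do not cover $u$. The conditional mean of $D_u$ is the left side of Lemma 1.

For either value of $\phi$, the contribution is at most $6\delta P(V\text{ covers }u\mid\mathcal G)$. This integrates to at most $6\delta F(V)\le12\delta\,\mathrm{OPT}$. Adding the three cases and using (2) proves the lemma. ∎

*Remark (passive points).* We include the following requirement in the definition of a splitting. The set $V$ comes with a subset of *passive* points, here $B\setminus O$. They take part in the conditional independence of the cells, but are omitted from both sides of the bound $P(\max_{Q\setminus X}g>H\mid\mathcal G)\le p|Q|$. Both constructions below meet this requirement for any choice of passive points.

### A.2 Splittings from factor models

Put $t=2\sqrt\Lambda$ and $\gamma=\delta^2/(144\Lambda)$. In both cases of Theorem 1, $e^{-t^2/2}\le(\eta/2q)^2$. We use the bound $\mathbb E(\xi-t)^+\le e^{-t^2/2}$ for a standard normal $\xi$.

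**Lemma 3.** *For any Gaussian vector $g$ with $\sigma\le\sigma_0$ and any $A$ with $|A|\le2q$,*
$$(1-\delta)\,\mathbb E\max\Big(0,\max_A(g+\gamma t\sigma)\Big)\le F(A)+\delta\eta\sigma_0.$$

*Proof.* Let $\hat x$ maximize $g+\gamma t\sigma$ over $A$, let $v$ be the maximum, and put $\hat\sigma=\sigma(\hat x)$. Let $g'$ be an independent copy of $g$, and let $\theta=\delta/(6t)$. The vector
$$g_\theta=\bar g+\sqrt{1-\theta^2}\,(g-\bar g)+\theta(g'-\bar g)$$
has the law of $g$. With $\Xi=\sum_A(g-\bar g-t\sigma)^+$, we have
$$g_\theta(\hat x)\ge v+\theta\hat\sigma\xi-(\gamma+\theta^2)t\hat\sigma-\theta^2\Xi,$$
where $\xi$ is standard normal given $g$.

If $v>0$, then $\mathbb E[(v+\theta\hat\sigma\xi)^+\mid g]$ is at least both $v$ and $\theta\hat\sigma/\sqrt{2\pi}$. It is therefore at least $(1-\delta)v+\delta\theta\hat\sigma/\sqrt{2\pi}$. Moreover, $(\gamma+\theta^2)t=\delta^2/(18t)\le\delta\theta/\sqrt{2\pi}$. Hence
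$$F(A)\ge\mathbb E\,g_\theta(\hat x)^+\ge(1-\delta)\mathbb E v^+-\theta^2\mathbb E\,\Xi,$$
and $\mathbb E\,\Xi\le\eta\sigma_0$. ∎

**L em ma 4.** *Let $|V|\le2q$, and let $V$ be partitioned into cells of at most $m$ points. Suppose $g(x)=\bar g(x)+U_x+Y_x$ on $V$, where $Y$ and the restrictions of $U$ to the cells are independent centered Gaussian vectors. Suppose that, outside a set $X_0$ of at most $\delta^2q/2$ points, $V$ is partitioned into at most $\delta^6q/(40m)$ types such that*
$$\mathrm{sd}(Y_x-Y_y)\le\gamma(\sigma(x)+\eta\sigma_0)\quad\text{whenever $x$ and $y$ have the same type.}\tag{3}$$
*Then $V$ has an $m$-splitting with error at most $4\delta(\mathrm{OPT}+\eta\sigma_0)$.*

*Proof.* Let $\mathcal G$ be generated by $Y$, and delete the passive points from the types. A *group* is a nonempty intersection of a type and a cell. For a group $T$, let $W_T=\max_{x\in T}(\bar g(x)+U_x)$, and choose a quantile $\psi_T$ with
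$$P(W_T>\psi_T)\le p|T|\le P(W_T\ge\psi_T).$$

Within each type, reserve groups in decreasing order of $\psi_T$, until their total size reaches $p^{-1}\log(1/\delta)$ or none remain. This reserves at most $19m/\delta^4$ points per type. So the set $X_1$ of reserved points has size at most $\delta^2q/2$. Put $X=X_0\cup X_1$.

For a type $\mathcal T$, let $Y_{\mathcal T}=\max_{\mathcal T}Y$, and let $\psi_{\mathcal T}$ be its smallest reserved quantile. Define
$$H=\max\Big(0,\max_{\mathcal T}(\psi_{\mathcal T}+Y_{\mathcal T})\Big),$$
where the inner maximum is over types that have an unreserved group. An unreserved group $T$ can exceed $H$ only if $W_T>\psi_T$. Thus we have a splitting.

To bound its error, put $g^\uparrow(x)=\bar g(x)+U_x+Y_{\mathcal T}$ for $x\in\mathcal T$, and let $M^\uparrow=\max(0,\max_{X_1}g^\uparrow)$. Given $\mathcal G$, consider the type that attains $H$. Its reserved groups lie in distinct cells. The probability that all of them have $W_T<\psi_T$ is therefore at most $\prod(1-p|T|)\le\delta$. So $P(M^\uparrow\ge H\mid\mathcal G)\ge1-\delta$. It follows that $(1-\delta)\mathbb EH\le\mathbb EM^\uparrow$, and that
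$$\mathbb E(H-M(X))^+\le\delta\,\mathbb EH+\mathbb EM^\uparrow-F(X_1)\le\frac{\mathbb EM^\uparrow}{1-\delta}-F(X_1).$$

By (3), $g^\uparrow\le g+\gamma t(\sigma+\eta\sigma_0)+\Xi$. Here $\Xi$ is the sum of $\big(Y_y-Y_x-t\,\mathrm{sd}(Y_y-Y_x)\big)^+$ over pairs of the same type, and $\mathbb E\,\Xi\le\delta\eta\sigma_0$. Lemma 3 now gives
$$\mathbb EM^\uparrow\le\frac{F(X_1)+\delta\eta\sigma_0}{1-\delta}+2\delta\eta\sigma_0.$$
Since $F(X_1)\le\mathrm{OPT}$, the claim follows. ∎

### A.3 Screening for arbitrary designs

From here through Section A.4, the constants $c$ and $C$ depend only on $d$ and $\nu$.

A Matérn process on $\mathbb R^d$ is the restriction of one on $\mathbb R^{d+1}$ with the same $\nu$. We may therefore assume that $d$ is odd, so that $s=\nu+d/2$ is an integer. After rescaling $f$, the reproducing kernel Hilbert space $\mathcal H$ of the posterior is the Sobolev space $W^{s,2}(\mathbb R^d)$ with $\|h\|^2=E_h(\mathbb R^d)$, where
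$$E_h(A)=\sum_{j=0}^s\binom sj\int_A|\nabla^jh|^2+\tau^{-2}\sum_{x^{(i)}\in A}h(x^{(i)})^2.$$
If $\tau=0$, we drop the last sum and require $h$ to vanish at the data. Evaluation at $x$ has a representer $a_x$ of norm $\sigma(x)$. We can write $g(x)=\bar g(x)+Z(a_x)$, where $Z$ is an isonormal process on $\mathcal H$.

Fix $x$, and let $B_\rho$ be the open ball of radius $\rho$ about $x$. Define
$$T_\rho h=\big(\rho^{|\beta|-\nu}\partial^\beta h(x)\big)_{|\beta|<\nu}\in\mathbb R^D,\qquad\Psi_h(\rho)=\sup_{\lambda\ge1}\lambda^{-1/2}E_h(B_{\lambda\rho}).$$
Here $D$ is the number of multi-indices $\beta$ with $|\beta|<\nu$. The map $T_\rho$ is bounded by Sobolev embedding, and $\Psi_h$ is nondecreasing and at most $\|h\|^2$. We claim that
$$\sum_{j\le s}\rho^{j-s}\|\nabla^jh\|_{L^2(B_\rho)}\le C\big(|T_\rho h|+\Psi_h(\rho)^{1/2}\big).\tag{4}$$

We use only the top-order term of $E_h$, so by scaling we may take $\rho=1$. The Poincaré inequality bounds the left side by
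$$C\Big(|T_1h|+\sum_{\nu<j\le s}\|\nabla^jh\|_{L^2(B_1)}\Big).$$
For $\nu<j<s$, Sobolev's representation formula gives
$$|\nabla^jh(y)|\le C\int|\nabla^sh(z)|\,|y-z|^{s-j-d}\,dz.$$
Apply Young's inequality on $B_2$ and Cauchy–Schwarz on the dyadic annuli outside it. This yields
$$\|\nabla^jh\|_{L^2(B_1)}\le C\sum_{i\ge1}2^{i(\nu-j)}\|\nabla^sh\|_{L^2(B_{2^i})}.$$
As $\nu-j\le-1/2$, the sum is at most $C\Psi_h(1)^{1/2}$, which proves (4).

Let $\chi_\rho$ be a standard smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{\rho/2}$ and supported in $B_\rho$. Then $\chi_\rho h\in\mathcal H$, whatever the design. For $j\le i\le s$ we have $\rho^{j-i}\le\max(1,\rho^{j-s})$. So the product rule and (4) give, for every $\rho>0$,
$$\|\chi_\rho h\|\le C\big(|T_\rho h|+\Psi_h(\rho)^{1/2}\big).\tag{5}$$

**Lemma 5 (screening).** *Each point $x$ has at most $D$ critical radii, with the following property. Let $0<r\le R$ and $G\ge1$, and suppose $[r/G,GR]$ contains no critical radius. Let $h\in\mathcal H$ be orthogonal to every element of $\mathcal H$ supported in $B_r$. Suppose all derivatives of $h$ of order below $\nu$ vanish at some point $z$ with $|z-x|\le R$. Then*
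$$|h(x)|\le CG^{-c}\sigma(x)\|h\|.$$

*Proof.* We may assume that $\|h\|=1$ and that $G$ is large.

For $\rho'\le\rho$ and every $v$, we have $|T_{\rho'}v|\ge(\rho/\rho')^{1/2}|T_\rho v|$. The $D$ singular values of $T_\rho$ obey the same inequality and are continuous in $\rho$. Each of them therefore either vanishes identically or equals $1$ at exactly one radius. These radii are the critical ones.

Put $r_0=r/\sqrt G$ and $\omega=G^{-1/4}$. Each singular value is either at least $1/\omega$ at $R$ or at most $\omega$ at $r_0$. If $i$ of them are of the first kind, there are subspaces $\mathcal H_1$ of dimension $i$ and $\mathcal H_2$ of codimension $i$ with
$$|T_R\varphi|\ge\|\varphi\|/\omega\quad\text{on }\mathcal H_1,\qquad|T_{r_0}v|\le\omega\|v\|\quad\text{on }\mathcal H_2.$$
They intersect trivially, so $h=\varphi+v$ with $\varphi\in\mathcal H_1$ and $v\in\mathcal H_2$.

Inequality (4), centered at $z$ with radius $2R$, together with Sobolev embedding gives $|T_Rh|\le C$. Hence
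$$\|\varphi\|\le\omega\big(C+\omega(1+\|\varphi\|)\big).$$
So $\|\varphi\|\le C\omega$ and $\|v\|\le2$.

Write $E=E_v$ and $\Psi=\Psi_v$, and let $r_0\le\rho\le r$. By (5), $\|\chi_\rho v\|\le C(\omega+\Psi(\rho)^{1/2})\le C$. Since $h\perp\chi_\rho v$, we get
$$|\langle v,\chi_\rho v\rangle|=|\langle\varphi,\chi_\rho v\rangle|\le C\omega.$$
Splitting this inner product between $B_{\rho/2}$ and the surrounding annulus gives
$$E(B_{\rho/2})\le C\sqrt{E(B_\rho\setminus B_{\rho/2})\,\Psi(\rho)}+C\omega.$$

Among $N$ consecutive dyadic annuli inside $B_\rho$, one has energy at most $\Psi(\rho)/N$. For a large constant $N$ we therefore have
$$E(B_{2^{-N}\rho})\le\Psi(\rho)/2+C\omega,$$
provided $2^{-N}\rho\ge r_0$. Treating $\lambda\le4$ and $\lambda>4$ separately in the definition of $\Psi$, we obtain
$$\Psi(2^{-N-2}\rho)\le\Psi(\rho)/2+C\omega.$$
Iterating from $\rho=r$ gives $\Psi(r_0)\le CG^{-c}$. Finally, by (5),
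$$|h(x)|=|\varphi(x)+(\chi_{r_0}v)(x)|\le\sigma(x)\big(\|\varphi\|+\|\chi_{r_0}v\|\big)\le CG^{-c}\sigma(x).\qquad∎$$

### A.4 Proof of Theorem 1

Call a quantity *moderate* if it is at most $(\Lambda/\delta)^C$. Let $J=\lceil C/\delta^2\rceil$, and put $m_j=\Gamma^j$. Here $\Gamma$ is a moderate integer, chosen larger than the other moderate quantities below by a sufficient moderate factor. We take $b\ge m_{J+1}$. If $q\le b$, the algorithm is exhaustive, so assume $q>b$.

Fix $V$ with $q\le|V|\le2q$. We verify the hypotheses of Lemma 4 with $m=m_j$ for some $j\le J$. This index may depend on $V$, which is harmless because the proof of Lemma 2 uses a single $V$.

Let $\bar\sigma(x)$ be the smallest number of the form $2^{-i}\sigma_0$ that is at least $\max(\sigma(x),\eta\sigma_0)$. It takes $O(\Lambda)$ values. For (3), it suffices that $\mathrm{sd}(Y_x-Y_y)\le\gamma\bar\sigma(x)/2$.

**Case (a).** Take a uniformly shifted grid of side $\mathrm{diam}\,\mathbb A$. Refine it dyadically until no cube can hold two candidates, which takes $L\le C\Lambda$ levels. Let $\mathcal P_j$ be the family of maximal cubes containing between $1$ and $m_j$ points of $V$. Each such cube is either a top cube or a child of a cube with more than $m_j$ points. Therefore
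$$|\mathcal P_j|\le C\Lambda q/m_j\qquad(j\le J+1).\tag{6}$$
Let $\ell_j(x)$ be the side of the cube of $\mathcal P_j$ that contains $x$. We put four kinds of points into $X_0$, at most $\delta^2q/8$ of each kind.

1. *Points near a boundary.* Let $\theta=\delta^2/(32dL)$. Remove $x$ if, at some level, it lies within $\theta$ times the side length of its cube's boundary. The expected number removed is at most $\delta^2q/8$. Fix a shift that achieves this.

2. *Points whose scales are not separated.* Let $\gamma_1=\gamma/18$. Choose a moderate $G$ for which the factor $CG^{-c}$ in Lemma 5 is at most $\gamma_1$, and put $\Omega=\sqrt d\,G/\theta$. Remove $x$ if $\ell_{j+1}(x)\le\Omega\ell_j(x)$ for some $j\le J$. For each $j$, a cube of $\mathcal P_{j+1}$ contains at most $\Omega^dm_j$ such points. By (6), the total is at most $CJ\Lambda\Omega^dq/\Gamma$.

3. *Points with a critical radius in their window.* For a remaining point, consider the windows $[\ell_j(x)/\Omega,\ \Omega\ell_{j+1}(x)]$. Windows whose indices differ by at least three are disjoint, so at most $3D$ of them contain a critical radius. Hence there is a $j\le J$ for which at most $6Dq/J$ points have a critical radius in window $j$. Fix this $j$ and remove those points. Put $m=m_j$, and call the cubes of $\mathcal P_j$ *leaves* and those of $\mathcal P_{j+1}$ *parents*.

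4. *Points in influential leaves.* For a leaf $Q$, let $\mathcal H_Q$ consist of the functions in $\mathcal H$ that vanish outside the interior of $Q$, and let $\Pi_Q$ be the projection onto it. These subspaces are mutually orthogonal, because the norm is local. For a parent $P$, let $\mathcal F_P$ be the span of the representers of the derivatives of order below $\nu$ at the center of $P$. Since $\dim\mathcal F_P\le D$, at most $D/\gamma_1^2$ leaves $Q\subset P$ have $\|\Pi_Q|_{\mathcal F_P}\|>\gamma_1$. Remove their points. By (6), there are at most $C\Lambda q/(\gamma_1^2\Gamma)$ of them.

The cells are the intersections of $V$ with the leaves. For $x$ in the leaf $Q$, put
$$c_x=a_x-\Pi_Qa_x,\qquad U_x=Z(\Pi_Qa_x),\qquad Y_x=Z(c_x).$$
Functions belonging to any other leaf vanish at $x$, so $c_x$ is orthogonal to every $\mathcal H_{Q'}$. This gives the independence required in Lemma 4.

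Now let $x\notin X_0$ lie in the leaf $Q$ with parent $P$. Apply Lemma 5, with $r=\theta\ell_j(x)$ and $R=\sqrt d\,\ell_{j+1}(x)$, to every $h\perp\mathcal H_Q+\mathcal F_P$. This shows that
$$\mathrm{dist}(a_x,\mathcal H_Q+\mathcal F_P)\le\gamma_1\sigma(x).$$
So some $\varphi\in\mathcal F_P$ satisfies $\|c_x-(I-\Pi_Q)\varphi\|\le\gamma_1\sigma(x)$. Since $Q$ is not influential, $\|\varphi\|\le3\sigma(x)$, and hence $\mathrm{dist}(c_x,\mathcal F_P)\le4\gamma_1\sigma(x)$.

For each parent $P$ and each value $\bar\sigma$, divide the ball of radius $\bar\sigma$ in $\mathcal F_P$ into $(C/\gamma_1)^D$ pieces of diameter at most $\gamma_1\bar\sigma$. The type of $x$ records $P$, $\bar\sigma(x)$, and the piece containing the projection of $c_x$. Points of the same type satisfy
$$\|c_x-c_y\|\le9\gamma_1\bar\sigma=\gamma\bar\sigma/2.$$
By (6), the number of types is a moderate multiple of $q/(\Gamma m)$, which is at most $\delta^6q/(40m)$.

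Lemmas 4 and 2 now give $F(B\cup S)\ge(1-28\delta)\mathrm{OPT}-4\delta\eta\sigma_0$.

**Case (b).** Scale so that $\sigma_0=1$. We first show that the posterior is local. Let $A_{ij}=k(x^{(i)},x^{(j)})+\tau^2 1\{i=j\}$, and let $\omega\sim N(0,I_d)$. For a real vector $w$ and $\theta\in\mathbb R^d$ with $|\theta|\le1$, completing the square gives
$$\sum_{i,j}w_iw_je^{\theta\cdot(x^{(i)}-x^{(j)})}A_{ij}=\tau^2|w|^2+e^{|\theta|^2/2}\,\mathbb E\Big[\Big|\sum_jw_je^{\mathrm i\omega\cdot x^{(j)}}\Big|^2\cos(\omega\cdot\theta)\Big].$$
The cosine is nonnegative when $|\omega\cdot\theta|\le1$. So the right side is at least $(\tau^2-2ne^{-1/(2|\theta|^2)})|w|^2$, which is at least $\tau^2|w|^2/2$ when $|\theta|=c/\sqrt\Lambda$.

The conjugated matrix therefore has an inverse of norm at most $2/\tau^2$. Choosing $\theta$ parallel to $x^{(i)}-x^{(j)}$ gives
$$|(A^{-1})_{ij}|\le2\tau^{-2}e^{-c|x^{(i)}-x^{(j)}|/\sqrt\Lambda}.$$
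Hence the kriging weights satisfy $|w_i(x)|\le4n\tau^{-2}e^{-c|x-x^{(i)}|/\sqrt\Lambda}$.

Write the centered prior $f_0$ as the convolution of white noise with a Gaussian function, and place an independent standard normal $\xi_i$ at each $x^{(i)}$. Then $g-\bar g$ has the law of
$$f_0(x)-\sum_iw_i(x)\big(f_0(x^{(i)})+\tau\xi_i\big).$$
In this expression, discard all noise located farther than $R$ from $x$. For a moderate $R$, the discarded part has standard deviation at most $(\gamma\eta/q)^2$. This changes $F$ by at most $\delta\eta/q$ on every batch. We work with the truncated process, taking $\zeta'=\zeta+\delta\eta/q$.

Take a grid of side $\ell=CR/\delta^2$, shifted so that at most $\delta^2q/4$ points of $V$ lie within $2R$ of a boundary. Choose $j\le J$ such that the cubes holding more than $m_j$ and at most $m_{j+1}$ points contain at most $\delta^2q/4$ points in total. Put both sets of points into $X_0$, and let $m=m_j$.

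Each cube with at most $m$ points forms a cell. For its points, let $U_x$ be the contribution of the noise in that cube at distance more than $R$ from its boundary. All other points are singleton cells with $U_x=0$. Let $Y_x$ be the remainder. The independence required in Lemma 4 holds by the truncation. In the cubes with at most $m$ points, every $x\notin X_0$ has $Y_x=0$, and these points form one type.

It remains to assign types in the cubes with more than $\Gamma m$ points, of which there are at most $2q/(\Gamma m)$. Before truncation, the $i$th directional derivatives of $g-\bar g$ have standard deviation at most $(2i)^{i/2}$. By Taylor's theorem, on each cube $Y_x$ is within $2(\gamma\eta/q)^2$ in $L^2$ of a polynomial map $\mathbf P(x)$ of moderate degree $k_0$. Its values lie in a space of moderate dimension $N$.

The type of $x$ records its cube, $\bar\sigma(x)$, and the box containing $\mathbf P(x)$ in a generically shifted grid of mesh $\gamma\bar\sigma(x)/(4\sqrt N)$. Then (3) holds. Since $|\mathbf P(x)|\le2\bar\sigma(x)$, the box is determined by the signs of a moderate number $N'$ of polynomials in $x$.

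By Warren's theorem (1968), $N'\ge d$ polynomials of degree at most $k_0$ in $d$ variables have at most $(4ek_0N'/d)^d$ strict sign patterns. So each of these cubes has a moderate number of types, and the total is at most $\delta^6q/(40m)$.

Lemmas 4 and 2, together with the truncation error, give $F(B\cup S)\ge(1-28\delta)\mathrm{OPT}-14\delta\eta$. ∎

### A.5 Proof of Theorem 2

We use three standard facts (Slepian, 1962; Boucheron et al., 2013).

- *Slepian's inequality.* Increasing the off-diagonal covariances of a Gaussian vector does not increase the probability that some coordinate exceeds its threshold.
- *Gaussian isoperimetry.* If $L$ is a 1-Lipschitz function of a standard normal vector and $r\ge0$, then $\Phi^{-1}(P(L>-r))\ge\Phi^{-1}(P(L>0))+r$.
- *The Efron–Stein inequality.* If $\varphi$ is a function of independent variables and $\varphi_i$ does not depend on the $i$th of them, then $\mathrm{Var}\,\varphi\le\sum_i\mathbb E(\varphi-\varphi_i)^2$.

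We construct a 1-splitting of $V$ with error at most $12\delta\,\mathrm{OPT}$. Lemma 2 then gives the ratio $1-36\delta$.

By hypothesis, we can write $g(x)=\bar g(x)+\sigma(x)(Y_x+\sqrt\kappa\,\xi_x)$ on $V$. Here $\mathrm{Var}\,Y_x=1-\kappa$, and the $\xi_x$ are standard normals independent of each other and of $Y$. Let $\mathcal G$ be generated by $Y$. Put
$$z=\sqrt{20\log(1/\delta)},\qquad t_0=25z/\kappa,\qquad N=\lceil\delta^{-C/\kappa^3}\rceil,$$
so that $\Phi(-z)\le\delta^{10}\le p$. For $q\ge q_*$ we have $N\le\delta^2q/2$.

Let $X_1$ consist of the $N$ points with the largest $\bar g+t_0\sigma$, and put $V'=V\setminus X_1$. Let $X_2$ contain each point of $V'$ independently with probability $\delta^2/8$. Set
$$X=X_1\cup X_2,\qquad H=\max_{V'}\big(\bar g+\sigma(Y+z)\big).$$
Given $\mathcal G$, each point of $V'$ exceeds $H$ with probability at most $p$. We claim that, averaging also over $X_2$,
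$$P(M(X)\le u<H)\le3\delta\,P(V\text{ covers }u)\qquad(u>0).\tag{7}$$
Integrating (7) bounds the mean error by $6\delta\,\mathrm{OPT}$. Since $|X_2|\le\delta^2q/2$ with probability at least $1/2$, some choice of $X_2$ gives the required splitting.

To prove (7), put $t_x=(u-\bar g(x))/\sigma(x)$.

Suppose first that $t_x<t_0$ for some $x\in V'$. Then the same holds for every point of $X_1$. All correlations are at most $1-\kappa$. By Slepian's inequality, $X_1$ fails to cover $u$ with probability at most
$$\Phi(-z)+\Phi\big((t_0+z)/\sqrt\kappa\big)^N\le\delta,$$
which gives (7).

Suppose now that $t_x\ge t_0$ on $V'$. For $T\subset V'$, let
$$\pi(T)=P(Y_x>t_x-z\text{ for some }x\in T),$$
so that $P(H>u)=\pi(V')$. Put $a^2=(1-\kappa/2)/(1-\kappa)$, and let $\xi_0$ be one further standard normal. The vector $aY_x+\sqrt{\kappa/2}\,\xi_0$ has unit variances, and its covariances are at least those of $Y_x+\sqrt\kappa\,\xi_x$.

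Since $1+\kappa/5\le a\le5/4$, its coordinate $x$ exceeds $t_x$ whenever $Y_x>t_x-3z$ and $\xi_0\ge-z$. Slepian's inequality and isoperimetry therefore give
$$P(T\text{ covers }u)\ge\Phi(z)\,\Phi\big(\Phi^{-1}(\pi(T))+2z\big).\tag{8}$$

If $\pi(V')\le\delta$, we use that $\Phi(y+2z)/\Phi(y)$ is decreasing in $y$, by log-concavity of $\Phi$. Then (8) gives $P(V\text{ covers }u)\ge\Phi(z)^2\pi(V')/\delta$, which implies (7).

If $\pi(V')>\delta$, then $\mathbb E\pi(X_2)\ge\delta^3/8$. The differences $\pi(X_2)-\pi(X_2\setminus\{x\})$ are each at most $\delta^{10}$, and they sum to at most $\pi(X_2)$. By Efron–Stein, $\mathrm{Var}\,\pi(X_2)\le\delta^{10}\mathbb E\pi(X_2)$. By Chebyshev's inequality, $\pi(X_2)\ge\delta^3/16\ge\Phi(-z)$ with probability at least $1-\delta$. On that event, (8) shows that $X_2$ covers $u$ with probability at least $\Phi(z)^2\ge1-\delta$. This again gives (7). ∎

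### A.6 Proof of Proposition 1

It is NP-hard to decide whether a set of points with polynomially bounded integer coordinates in the plane contains $q$ points at mutual distances greater than a given radius (Clark et al., 1990). Take these points as candidates, scaled so that the radius is $1$. Put $\sigma_0=1$ and $\bar g=-t$. The correlation of any pair within the radius exceeds that of any other pair by an inverse polynomial.

For a pair with correlation $\rho\ge0$, let $o(\rho)=\mathbb E\min(g(x),g(y))^+$. The minimum equals the average of the two values minus half the absolute difference, and these are independent. For $t\ge1$, this gives
$$ct^{-3}e^{-t^2/(1+\rho)}\le o(\rho)\le e^{-t^2/(1+\rho)}.$$
So for a polynomially large $t$, the value of $o$ at a close pair exceeds $q^2$ times its value at any other pair.

All candidates have the same $\mathrm{EI}$, and every batch $A$ satisfies
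$$q\,\mathrm{EI}^*-\sum_{\text{pairs in }A}o\ \le\ F(A)\ \le\ q\,\mathrm{EI}^*-\max_{\text{pairs in }A}o .$$
Hence every maximizer is free of close pairs whenever some batch is. ∎
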